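# A Short Proof of Luenberger's Convergence Rate for a Penalty-Function Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luenberger studied the iteration that takes $m+1$ conjugate-gradient steps on the local quadratic model of a functional and then restarts. His main theorem concerns a sufficiently good starting point, around which the third derivative is bounded and the Hessian has no eigenvalue below $\alpha>0$ and at most $m$ eigenvalues above $\beta$. It gives explicit error bounds whose convergence ratio decreases to $(\beta-\alpha)/(\beta+\alpha)$.

In this paper, the theorem is proved with its original constants, and with smaller ones that do not involve the largest eigenvalue. The estimate that passes from quadratic to nonquadratic problems is reduced to the scalar mean-value theorem and the completion of a square. The same estimate gives the asymptotic rate of convergent runs on penalty functionals with large penalty coefficient. This application requires a regular solution satisfying the second-order sufficiency condition, but only two continuous derivatives.

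## 1. Introduction

Let $f:E^n\to E^1$ and $h:E^n\to E^m$, with $m\le n$. The penalty-function method replaces the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0 \tag{1}$$

by the problem

$$\text{minimize } f(x)+\mu\|h(x)\|^2, \tag{2}$$

with $\mu$ large. The penalty term creates $m$ large eigenvalues in the Hessian. Luenberger (Ref. 1) showed that cycles of $m+1$ conjugate-gradient steps, each cycle using the Hessian at its initial point, remove the influence of these eigenvalues on the local rate of convergence. His main result is Theorem 5.1 of Ref. 1, and the statement about (2) is its corollary.

The original proof treats the quadratic case by locating the roots of a polynomial and of its first two derivatives. Three lemmas then bound the step, the growth of the gradient, and the change in an error functional taken from Daniel (Ref. 2), now called the squared Newton decrement. An induction on nested balls completes the argument.

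Later work shortens part of this. Luenberger's polynomial can be bounded one factor at a time, as is usual in the treatment of outlying eigenvalues (Ref. 3; see also Ref. 4, Proposition 5.2). A cycle can also be viewed as an inexact Newton step. Deuflhard and Weiser (Ref. 5) studied such steps by means of orthogonality in the energy norm. Contraction of the decrement, under self-concordance assumptions and for small relative errors, is proved in Ref. 6, Theorem 1, and Ref. 7, Lemma 2. We borrow both the factorwise bound and the orthogonality, and we claim no novelty for the quadratic case.

We know of no later publication that reproves the whole theorem. The shortest proof that we can assemble from known arguments still needs three steps to bound the new decrement. It estimates the new gradient in the norm given by the old inverse Hessian. It then compares the old and new inverse Hessians. Finally, it expands the product of the two bounds and absorbs the higher-order terms.

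The contribution here is to replace these three steps by the single chain (9). The squared decrement is twice the decrease predicted by the quadratic model, a standard fact (Ref. 8, Section 9.5.1). For a fixed displacement, that decrease is *linear* in the gradient and the Hessian, so both can be moved back to the old point at once. No inverse matrix is perturbed, and neither the growth of the gradient nor the largest eigenvalue is estimated. The bound emerges directly in the form that the theorem requires.

Sections 4 and 5 contain the complete proof of the main theorem. Sections 2 and 3 are needed only for the application to (2). Section 6 shows by an example that the limiting ratio cannot in general be lowered, and it corrects two statements in Ref. 1.

## 2. Hessian of the Lagrangian

Gradients are column vectors, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For constants $0<\alpha\le\beta$, we write

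$$\rho=(\beta-\alpha)/(\beta+\alpha).$$

For the penalty problem, we make the assumptions of Ref. 1. The functions $f$ and $h$ are twice continuously differentiable, and $x^*$ is a solution of (1) at which the Jacobian $J$ of $h$ has rank $m$. Let $\lambda^*$ be the Lagrange multiplier, so that $\nabla f(x^*)+J'\lambda^*=0$. The Hessian $L$ of $f+(\lambda^*)'h$ at $x^*$ is assumed to satisfy

$$\alpha\le w'Lw\le\beta\qquad\text{whenever } Jw=0,\ \|w\|=1. \tag{3}$$

Finally, $0<\mu_i\to\infty$, the point $z_i$ minimizes $P_i=f+\mu_i\|h\|^2$, and $z_i\to x^*$.

Let $J_i$ be the Jacobian of $h$ at $z_i$, and put $\lambda_i=2\mu_ih(z_i)$. Stationarity of $P_i$ reads $\nabla f(z_i)+J_i'\lambda_i=0$. Hence, for large $i$,

$$\lambda_i=-(J_iJ_i')^{-1}J_i\nabla f(z_i)\to\lambda^*.$$

If $L_i$ is the Hessian of $f+\lambda_i'h$ at $z_i$, the Hessian of $P_i$ at $z_i$ is therefore

$$H_i=L_i+2\mu_iJ_i'J_i,\qquad\text{where } L_i\to L,\quad J_i\to J. \tag{4}$$

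## 3. Eigenvalue Bounds

Say that a symmetric matrix $A$ is *of class* $(\alpha,\beta)$ if $A\ge\alpha I$ and at most $m$ of its eigenvalues, counted with multiplicity, exceed $\beta$. The next result is the part of Theorem 3.1 of Ref. 1 that we need. Its proof is the familiar compactness argument for the Finsler–Debreu lemma (Ref. 9), together with a dimension count.

**Theorem 3.1.** Under the assumptions of Section 2, let $0<\eta<\alpha$. For every sufficiently large $i$, the Hessian of $P_i$ is of class $(\alpha-\eta,\beta+\eta)$ throughout some ball centered at $z_i$.

**Proof.** Eigenvalues vary continuously. It is thus enough to show that, for large $i$, the matrix $H_i$ has no eigenvalue $\le\alpha-\eta$ and at most $m$ eigenvalues $\ge\beta+\eta$.

If the first assertion fails infinitely often, there are unit vectors $w_i$ with $w_i'H_iw_i\le\alpha-\eta$ along a subsequence. By (4), $w_i'L_iw_i\le\alpha-\eta$ and $\mu_i\|J_iw_i\|^2$ is bounded, so $J_iw_i\to0$.

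If the second fails infinitely often, then each time the span of $m+1$ corresponding eigenvectors contains a unit vector $w_i$ with $J_iw_i=0$. By (4), $w_i'L_iw_i\ge\beta+\eta$.

In either case, a limit point of $\{w_i\}$ violates (3). ∎

## 4. Restarted Conjugate Gradients for Quadratic Problems

Let a quadratic functional have positive-definite Hessian $A$, and let $r$ be its negative gradient at the current point. Write

$$\|w\|_A=(w'Aw)^{1/2},\qquad u=A^{-1}r,\qquad e=\|u\|_A=(r'A^{-1}r)^{1/2}.$$

Thus, $u$ is the step to the minimum. A cycle of $m+1$ conjugate-gradient steps produces the displacement $d$ that minimizes $\|u-d\|_A$ over

$$K=\operatorname{span}\{r,Ar,\dots,A^mr\}.$$

In other words, $d$ is the $A$-orthogonal projection of $u$ on $K$. We take this as the definition of the step. Equations (11)–(12) of Ref. 1 are the normal equations of this projection, and they determine $d$ even when their matrix is singular.

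**Lemma 4.1.** If $A$ is of class $(\alpha,\beta)$, then

$$\|d\|\le e/\sqrt\alpha,\qquad \|u-d\|_A\le\rho e. \tag{5}$$

**Proof.** An orthogonal projection does not increase length, so $\sqrt\alpha\,\|d\|\le\|d\|_A\le e$. Next, let

$$Q(t)=\Big(1-\frac{2t}{\alpha+\beta}\Big)\prod_{\nu>\beta}\Big(1-\frac t\nu\Big),$$

where $\nu$ runs over the eigenvalues of $A$ that exceed $\beta$. On $[\alpha,\beta]$, the first factor has modulus at most $\rho$, and the others lie in $[0,1]$. At the eigenvalues above $\beta$, $Q$ vanishes. Hence, $|Q|\le\rho$ at every eigenvalue of $A$. Since $Q(0)=1$ and $\deg Q\le m+1$, the vector $u-Q(A)u$ belongs to $K$. Therefore,

$$\|u-d\|_A\le\|Q(A)u\|_A\le\rho e.\qquad∎$$

## 5. Restarted Conjugate Gradients for Nonquadratic Problems

Now let $f$ be any twice continuously differentiable functional, with Hessian $F$. Wherever $F(x)$ is positive-definite, put

$$e(x)=[\nabla f(x)'F(x)^{-1}\nabla f(x)]^{1/2}. \tag{6}$$

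Algorithm (16) of Ref. 1 is

$$x_{k+1}=x_k+d_k, \tag{7}$$

where $d_k$ is the step of Section 4 for $A=F(x_k)$ and $r=r_k=-\nabla f(x_k)$. We write $e_k=e(x_k)$.

**Lemma 5.1.** Let $F(x_k)$ be of class $(\alpha,\beta)$, let $F(x_{k+1})\ge\alpha I$, and let $\|F(y)-F(x_k)\|\le\delta$ on the segment from $x_k$ to $x_{k+1}$. If $0\le q<1$ and $\rho^2+3\delta/\alpha\le q^2$, then $e_{k+1}\le qe_k$.

**Proof.** Let $A,u,d$ refer to $x_k$, and put $v=F(x_{k+1})^{-1}r_{k+1}$. Then

$$e_{k+1}^2=v'r_{k+1}=v'F(x_{k+1})v\ge\alpha\|v\|^2. \tag{8}$$

The mean-value theorem, applied to $t\mapsto v'\nabla f(x_k+td)$, gives a point $y$ of the segment with $v'r_{k+1}=v'Au-v'F(y)d$. Replacing both $F(y)$ and $F(x_{k+1})$ by $A$, we find

$$
\begin{aligned}
e_{k+1}^2&=2v'r_{k+1}-v'F(x_{k+1})v\\
&\le 2v'A(u-d)-v'Av+\delta\,(2\|v\|\,\|d\|+\|v\|^2)\\
&\le\|u-d\|_A^2+\delta\,(2\|v\|\,\|d\|+\|v\|^2)\\
&\le(\rho^2+3\delta/\alpha)\max(e_k^2,e_{k+1}^2).
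\end{aligned}\tag{9}
$$

The third line uses $\|u-d-v\|_A^2\ge0$, and the fourth uses (5) and (8). Thus, $e_{k+1}\le q\max(e_k,e_{k+1})$. Since $q<1$, this excludes $e_{k+1}>e_k$, and the assertion follows. ∎

It remains to sum a geometric series. We denote by $S(x,R)$ the closed ball with center $x$ and radius $R$.

**Theorem 5.1.** Let $f$ be twice continuously differentiable, with $F(x_1)$ positive-definite. Let $B\ge0$ and $C\ge3B/\alpha^{3/2}$, and define

$$q_k=(\rho^2+Ce_k)^{1/2},\qquad R_k=\frac{e_k}{\sqrt\alpha\,(1-q_k)}.$$

Suppose that $q_1<1$. Suppose also that, for all $x,y\in S=S(x_1,R_1)$, the matrix $F(x)$ is of class $(\alpha,\beta)$ and $\|F(x)-F(y)\|\le B\|x-y\|$.

Then the sequence (7) is well defined, stays in $S$, and converges to a point $x_0\in S$ with $\nabla f(x_0)=0$. The numbers $q_k$ are nonincreasing with limit $\rho$, and

$$e_{k+1}\le q_ke_k,\qquad\|x_k-x_0\|\le R_k\qquad(k\ge1).$$

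**Proof.** Assume that $x_1,\dots,x_k\in S$ and that $e_{j+1}\le q_je_j$ for all $j<k$. This is true for $k=1$. Because $q_1<1$, both $e_j$ and $q_j$ are nonincreasing for $j\le k$. By (5),

$$\|x_{k+1}-x_1\|\le\sum_{j=1}^k\frac{e_j}{\sqrt\alpha}\le\frac{e_1}{\sqrt\alpha}\sum_{j=0}^{\infty}q_1^{\,j}=R_1.$$

Hence, $S$ contains the segment from $x_k$ to $x_{k+1}$. Lemma 5.1 applies with $\delta=Be_k/\sqrt\alpha$ and $q=q_k$, since $3\delta/\alpha\le Ce_k$. It gives $e_{k+1}\le q_ke_k$, which completes the induction.

The same summation, started at $k$, gives $\sum_{j\ge k}\|d_j\|\le R_k$. The sequence therefore has a limit $x_0\in S$, and $\|x_k-x_0\|\le R_k$. Finally, $e_k\le q_1^{k-1}e_1\to0$. Thus, $q_k\to\rho$, and continuity of (6) gives $e(x_0)=0$, that is, $\nabla f(x_0)=0$. ∎

Luenberger's theorem is a special case.

**Theorem 5.2** (Ref. 1, Theorem 5.1). Let $f$ be three times continuously differentiable, and define

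$$s_k=\big[(2B/\alpha^3)(1+2\gamma/\alpha)^2+(4B/\alpha^3)(1+2\gamma/\alpha)\big]\gamma^{3/2}e_k,$$

$$q_k=(\rho^2+s_k)^{1/2},\qquad \bar R_k=\frac{2e_k\sqrt\gamma}{\alpha(1-q_k)}.$$

Suppose that $q_1<1$. Suppose also that, throughout $S(x_1,\bar R_1)$, we have $\alpha I\le F\le\gamma I$ and $\|f'''\|\le B$, and at most $m$ eigenvalues of $F$ exceed $\beta$.

Then (7) is well defined and converges to a stationary point $x_0\in S(x_1,\bar R_1)$. Moreover, $e_{k+1}\le q_ke_k$, the numbers $q_k^2$ are nonincreasing with limit $\rho^2$, and $\|x_k-x_0\|\le\bar R_k$.

**Proof.** The bound on $f'''$ makes $B$ a Lipschitz constant for $F$ on the ball. Since $\gamma\ge\alpha$, we have $s_k=Ce_k$ with a constant $C\ge30B/\alpha^{3/2}$, and $\bar R_k=2(\gamma/\alpha)^{1/2}R_k\ge R_k$. Apply Theorem 5.1. ∎

In Ref. 1, the hypothesis on $\beta$ appears among the standing assumptions preceding the theorem. The initial radius is misprinted in the statement there, with $2$ in place of $\alpha$ in the denominator; we have stated the radius used in its proof.

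We turn to the penalty problem. Since Lemma 5.1 needs no Lipschitz condition, two derivatives suffice.

**Corollary 5.1.** Under the assumptions of Section 2, let $\epsilon>0$. For every sufficiently large $i$, the following holds. If (7), applied to $P_i$, generates a sequence $x_k\to z_i$, then for each sufficiently large $k$ there is a constant $c_k$ such that

$$\|x_{k+j}-z_i\|\le c_k(\rho+\epsilon)^j\qquad(j\ge0). \tag{10}$$

**Proof.** We may assume that $q=\rho+\epsilon<1$. Choose $\eta\in(0,\alpha)$ so that $\rho_\eta=(\beta-\alpha+2\eta)/(\beta+\alpha)<q$. By Theorem 3.1, for large $i$ the Hessian of $P_i$ is of class $(\alpha-\eta,\beta+\eta)$ on a ball centered at $z_i$. Shrink this ball until any two values of the Hessian on it differ in norm by at most $\delta=(\alpha-\eta)(q^2-\rho_\eta^2)/3$.

The ball contains $x_k$ for all large $k$. For these $k$, Lemmas 4.1 and 5.1 give $\|d_k\|\le e_k/\sqrt{\alpha-\eta}$ and $e_{k+1}\le qe_k$. Summing the steps from $k+j$ onward gives (10), with $c_k=e_k/[\sqrt{\alpha-\eta}\,(1-q)]$. ∎

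Corollary 5.1 of Ref. 1 is printed with the exponent $2j$ in (10). That exponent is correct for the squared distance. For the distance itself it is false, as the next section shows.

## 6. Example

Take $n=3$, $m=1$, $x=(\xi_1,\xi_2,\xi_3)'$, and

$$f(x)=\tfrac12(\xi_1^2+3\xi_2^2),\qquad h(x)=\xi_3.$$

Then $\alpha=1$, $\beta=3$, and $\rho=\tfrac12$. The penalty functional has its minimum at the origin, and its Hessian is $A=\operatorname{diag}(1,3,\gamma)$, where $\gamma=2\mu$. For $\gamma>3$, put

$$\sigma=\frac{\gamma-3}{2\gamma-3},\qquad Q(t)=\sigma+\frac{(t-1)(t-\gamma)}{2\gamma-3},\qquad D=\operatorname{diag}(1,-1,1).$$

Substitution shows that $Q(0)=1$ and $Q(A)=\sigma D$. Start at the point whose negative gradient is $r=(\sqrt{\gamma-3},\sqrt{\gamma-1},\sqrt2)'$, so that

$$r'Dr=r'ADr=0. \tag{11}$$

The vector $d=u-Q(A)u$ lies in $K$, and $A(u-d)=\sigma Dr$ is orthogonal to $K$ by (11). Hence, $d$ is the step of the algorithm, and $x_2=\sigma Dx_1$. Conditions (11) persist when $r$ is replaced by $\sigma Dr$, so

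$$\|x_k\|=\sigma^{k-1}\|x_1\|\qquad(k\ge1).$$

As $\mu\to\infty$, we have $\sigma\to\tfrac12=\rho$. Thus, for this problem, (10) fails for small $\epsilon$ if $\rho$ is lowered or if the exponent $j$ is replaced by $2j$.

The same problem shows why the step was bounded by projection in Lemma 4.1. Writing $d=p(A)r$, the proof of Lemma 5.1 in Ref. 1 asserts that $|1-\nu p(\nu)|<1$ at every eigenvalue $\nu$ of $A$. For $\gamma=10$ and $r=(1,1,0)'$, however, the normal equations are nonsingular and give $1-tp(t)=(1-t)(1-t/3)$, which equals $21$ at $t=10$. The conclusion of that lemma, $\|d\|\le2\|r\|/\alpha$, is nevertheless true, since (5) gives $\|d\|\le e/\sqrt\alpha\le\|r\|/\alpha$.
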